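\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{The Diversity Order of Coded Multiple Beamforming with Correlated OFDM Subcarriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The diversity of coded eigenmode beamforming over a MIMO-OFDM channel is set by the probability that prescribed ordered eigenvalues are small on several subcarriers at once. When an error event covers more subcarriers than there are channel taps, the subcarrier matrices have no joint density, and the usual Wishart analysis does not apply. In this paper, we find the exact diversity order of every error event, for any numbers of antennas, taps, and subcarriers, and for Rayleigh or Rician taps with nonsingular covariance. The formula holds on any distinct subcarriers when the taps occupy consecutive sampling instants. For arbitrary tap delays, it holds outside a discrete set of subcarrier spacings. Under the same conditions, we obtain the optimal tradeoff between code rate and diversity for a fixed constellation. With $L$ taps and $S$ streams on each of $n$ subcarriers, full diversity is achievable at code rate $R_c$ if and only if $R_cS\le1-(L-1)/n$, whereas subcarrier grouping requires $R_cS\le1/L$. The proof replaces integration of a joint density with a dimension count for matrices over truncated power series.
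\end{abstract}

\section{Introduction}

When both ends of a Multiple-Input Multiple-Output (MIMO) link know the channel, the Singular Value Decomposition (SVD) splits it into subchannels whose gains are the ordered eigenvalues of a Wishart matrix. If a code is spread across these subchannels \cite{Akay}, the Pairwise Error Probability (PEP) depends on a weighted sum of the eigenvalues. For flat fading with $N$ transmit and $M$ receive antennas, Park and Ayanoglu \cite{Park} bounded the marginal pdf of the eigenvalues in this sum. They obtained the diversity order $(N-p+1)(M-p+1)$, where $p$ is the first index with a nonzero weight. The best diversity of a code of rate $R_c$ on $S$ streams is then $(N-\lceil R_cS\rceil+1)(M-\lceil R_cS\rceil+1)$ \cite{ParkBICMB}.

Broadband systems apply the SVD on each subcarrier of Orthogonal Frequency Division Multiplexing (OFDM), and code across the subcarriers as well. Li and Ayanoglu \cite{Li} showed that the flat fading orders add for independent subcarriers, and also for two correlated subcarriers. They left the general case open for want of a joint eigenvalue pdf. Instead, they coded within groups of $L$ uncorrelated subcarriers, where $L$ is the number of taps. Full diversity then requires $R_cSL\le1$, unless the constellation is precoded \cite{LiPrecoding}. The obstacle is more than an unwieldy integral. Any $n>L$ subcarrier matrices are linearly dependent, so they have no joint density, and the orders cannot keep adding.

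In this paper, we solve the problem for any $n$. Let $X=\max(N,M)$ and $Y=\min(N,M)$. Suppose that an error event misses exactly the first $r_k$ subchannels of subcarrier $k$ before it uses one, with $r_k=Y$ if it uses none. We prove that its diversity order is
\begin{equation}\label{eq:D}
D(\br)=\min_{\rho}\;\Gamma(\rho),\qquad
\Gamma(\rho)=(Y-\rho)(XL-\rho)+\sum_{k=1}^n(\rho-r_k)^+(X-r_k),
\end{equation}
where $x^+=\max(x,0)$, and the minimum is over the integers $0\le\rho\le Y$ with
\begin{equation}\label{eq:adm}
\sum_{k=1}^n(\rho-r_k)^+\le(L-1)\rho .
\end{equation}
This holds for Rayleigh or Rician taps with nonsingular covariance. The subcarriers are arbitrary if the taps are consecutive, and a discrete set of subcarrier spacings is excluded if they are not (Theorem~\ref{th:main}). The formula describes a fade in two stages. First, all the taps collapse into a common $\rho$-dimensional subspace. The individual subcarriers then lose whatever further rank the error event requires.

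From (\ref{eq:D}), we derive the optimal rate--diversity tradeoff for a fixed constellation (Theorem~\ref{th:rate}). In particular, let $R_cS$ be a noninteger and let the subcarriers in a fixed band be sufficiently many. Then the best diversity is
\[
(Y-\lceil R_cS\rceil+1)(XL-\lceil R_cS\rceil+1)
\]
for every delay profile, with no exceptions on the subcarriers.

The expression $(Y-\rho)(XL-\rho)$ has appeared in work on the diversity--multiplexing tradeoff \cite{Medles}, \cite{Coronel}; see also the counterexample in \cite{Lu}. That work concerns the mutual information summed over subcarriers, which does not determine the behavior of prescribed eigenvalues. The same expression is the least codimension of the generic families of matrix polynomials of rank $\rho$ \cite{DD}. A codimension, however, bounds a small-ball probability only from below, because singular points can make it much larger. The main work here is the upper bound. For it, we use the jet description of singularities due to Musta\c{t}\u{a} \cite{Mustata}, which was applied to a single generic matrix in \cite{Docampo}.

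\section{Problem Statement}\label{sec:statement}

The channel has taps $\bG=(\bG_0,\dots,\bG_{L-1})$ at distinct delays $\tau_0,\dots,\tau_{L-1}$. Transposition does not change singular values, so we take each tap to be $Y\times X$. At the subcarrier frequencies $f_1,\dots,f_n$, the channel matrices are
\begin{equation}\label{eq:H}
\bH_k=\sum_{l=0}^{L-1}v_{k,l}\bG_l,\qquad v_{k,l}=e^{-\jmath2\pi f_k\tau_l}.
\end{equation}
We call $\bV=[v_{k,l}]$ the steering matrix, and we also allow an arbitrary $\bV\in\C^{n\times L}$ in (\ref{eq:H}). The taps are \emph{consecutive} if $\tau_l=lT_s$, where $T_s$ is the sampling period. In that case $v_{k,l}=z_k^l$, and distinct subcarriers of the OFDM symbol have distinct nodes $z_k=e^{-\jmath2\pi f_kT_s}$.

Throughout, we assume that $\bG$ has a density on $\C^{XYL}$ that is bounded away from zero near the origin and is at most $Ce^{-\|\bG\|/C}$ everywhere. Every complex Gaussian law with nonsingular covariance qualifies. Unequal tap powers, antenna correlation, and a line-of-sight component are therefore covered. The letters $C$, $\eta$, and $\theta$ denote positive constants that do not depend on the signal-to-noise ratio $\gamma$ or on the variable $\epsilon$ below.

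Let $\mu_{k,1}\ge\dots\ge\mu_{k,Y}$ be the eigenvalues of $\bH_k\bH_k^\dag$. The standard bound on the PEP \cite{Akay}, \cite{Li} has the form
\begin{equation}\label{eq:P}
P(\gamma)=E\Big[\exp\Big(-\gamma\sum_{k=1}^n\sum_{j=1}^Y\alpha_{k,j}\mu_{k,j}\Big)\Big],
\end{equation}
where the weights $\alpha_{k,j}\ge0$ are fixed by the two codewords. Let $r_k+1$ be the first $j$ with $\alpha_{k,j}>0$, and put $r_k=Y$ if there is none. We seek the exponent of $P(\gamma)$.

We call $\rho\in\{0,\dots,Y\}$ \emph{$\br$-admissible} if it satisfies (\ref{eq:adm}). The left side of (\ref{eq:adm}) is convex in $\rho$ and vanishes at $0$, so the admissible values form an interval starting at $0$. Raising any $r_k$ can only enlarge this interval and lower $\Gamma$. Hence $D(\br)$ is nonincreasing in each $r_k$.

\section{An Upper Bound to the Joint CDF}\label{sec:bound}

In this section, we bound the probability of the event
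\[
\Omega(\epsilon)=\{\mu_{k,r_k+1}\le\epsilon\ \text{for all $k$ with } r_k<Y\}.
\]
On this event, the columns of $\bH_k$ lie near a subspace of dimension $r_k$. We introduce subspaces as new variables, which turns the eigenvalue conditions into bilinear equations. It will be essential to let their dimensions exceed $r_k$.

For $\bw\in\{0,\dots,Y\}^n$, let $\cW=\prod_k\Gr(w_k,Y)$ be the variety of tuples $W=(W_1,\dots,W_n)$ of subspaces of $\C^Y$ with $\dim W_k=w_k$. Put
\[
\kappa=\sum_k(Y-w_k),\qquad g=\dim\cW=\sum_kw_k(Y-w_k).
\]
Let $\cZ$ be the subscheme of $\mathcal X=\C^{XYL}\times\cW$ defined by the equations stating that the columns of $\bH_k$ vanish modulo $W_k$, for every $k$. Locally, the sum of the squared moduli of these equations is comparable to
\[
\Phi(\bG,W)=\sum_k\|(\mathbf I-\Pi_{W_k})\bH_k\|^2,
\]
where $\Pi_{W_k}$ is the orthogonal projection onto $W_k$.

The \emph{log canonical threshold} at a point is the supremum of the $s$ for which $\Phi^{-s}$ is integrable near that point. Let $c(\bV,\bw)$ be its minimum over $\mathcal X$, with the value $0$ if $\Phi\equiv0$. Let $\cZ[m]$ be the jet scheme whose points are the solutions of the equations of $\cZ$ over the ring $R_m=\C[t]/(t^m)$. We use three published facts, valid for closed subschemes of smooth complex varieties.
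\begin{itemize}
\item[(F1)] In a compact subset of $\mathcal X$, the set $\{\Phi\le\epsilon\}$ has volume at most $C\epsilon^{c}(\log1/\epsilon)^\theta$ for small $\epsilon$ \cite[Prop.~1.7]{DK}.
\item[(F2)] $c=\dim\mathcal X-\sup_{m\ge1}(\dim\cZ[m])/m$ \cite[Cor.~0.2]{Mustata}.
\item[(F3)] Take a smooth algebraic family with a section, and a closed subscheme of its total space. The parameters for which the threshold of the fiber at the section is smaller than a given number form a Zariski closed set \cite[Sec.~4]{Mustata}, \cite[Sec.~9.5]{Laz}.
\end{itemize}

The central step is a bound on the jets of every order. Define
\begin{equation}\label{eq:Lambda}
\Lambda(\bw)=\min_{\rho\ \bw\text{-admissible}}\Big[(Y-\rho)(XL-\rho)+\rho\kappa+(X-Y)\sum_k(\rho-w_k)^+\Big].
\end{equation}

\begin{theorem}\label{th:jets}
Let $v_{k,l}=z_k^l$ with distinct $z_1,\dots,z_n\in\C$. For every $\bw$ and every $m\ge1$,
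\[
\dim\cZ[m]\le m\,\big(XYL+g-\Lambda(\bw)\big).
\]
Consequently, by (F2), $c(\bV,\bw)\ge\Lambda(\bw)$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:jets}.
\end{IEEEproof}

We call $\bV$ \emph{regular} if $c(\bV,\bw)\ge\Lambda(\bw)$ for all $\bw$. By Theorem~\ref{th:jets}, consecutive taps always give a regular matrix. The next theorem carries this over to other delay profiles.

\begin{theorem}\label{th:regular}
The regular matrices form a Zariski open subset of $\C^{n\times L}$. For any distinct delays and any distinct integers $\nu_1,\dots,\nu_n$, the steering matrix at the frequencies $f_k=\nu_k\Delta$ is regular for all $\Delta>0$, with finitely many exceptions in each bounded interval.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:regular}.
\end{IEEEproof}

Some exceptions are unavoidable. For instance, if every $\Delta\tau_l$ is an integer, all the subcarriers see the same matrix.

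We now return to the eigenvalues. Let $\mathcal B$ be the unit ball of $\C^{XYL}$, let $w_k\ge r_k$ for all $k$, and let $\epsilon$ be small. For $\bG\in\Omega(\epsilon)\cap\mathcal B$, let $U_k$ be the span of $r_k$ leading left singular vectors of $\bH_k$. The subspaces $W_k\supseteq U_k$ form a compact submanifold of $\Gr(w_k,Y)$ of complex codimension $r_k(Y-w_k)$. By unitary invariance, its $\sqrt\epsilon$-neighborhood has volume at least $\epsilon^{r_k(Y-w_k)}/C$, uniformly in $U_k$. If each $W_k$ lies in this neighborhood, then $\Phi(\bG,W)\le C\epsilon$. For regular $\bV$, Fubini's theorem and (F1) therefore give
\begin{equation}\label{eq:vol}
\vol\big(\Omega(\epsilon)\cap\mathcal B\big)\le C\,\epsilon^{\Lambda(\bw)-\sum_kr_k(Y-w_k)}(\log1/\epsilon)^\theta .
\end{equation}
Optimizing over $\bw$ leads to the following bound.

\begin{theorem}\label{th:cdf}
If $\bV$ is regular, then for all $\epsilon>0$,
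\[
\Pr\big(\Omega(\epsilon)\big)\le C\,\epsilon^{D(\br)}\big(\log(e+1/\epsilon)\big)^\theta .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:cdf}.
\end{IEEEproof}

\section{Calculation of the Expectation}\label{sec:expectation}

Let $\alpha_{min}$ be the smallest nonzero weight. If the weighted sum in (\ref{eq:P}) is at most $x/\gamma$, then $\Omega(x/\gamma\alpha_{min})$ occurs. Hence
\begin{equation}\label{eq:Laplace}
P(\gamma)\le\int_0^\infty e^{-x}\Pr\big(\Omega(x/\gamma\alpha_{min})\big)\,dx .
\end{equation}
Theorem~\ref{th:cdf} bounds this integral, and an explicit family of channels supplies a matching lower bound. This gives our main result.

\begin{theorem}\label{th:main}
Let the taps satisfy the density assumption of Section~\ref{sec:statement}, and let $\gamma\ge2$. For every $\bV$,
\[
P(\gamma)\ge\eta_1\gamma^{-D(\br)} .
\]
For every regular $\bV$,
\[
P(\gamma)\le\eta_2\gamma^{-D(\br)}(\log\gamma)^\theta .
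\]
The diversity order is thus exactly $D(\br)$ for consecutive taps on any distinct subcarriers, and for arbitrary distinct delays outside a discrete set of subcarrier spacings. The same bounds hold for the exact PEP of maximum likelihood decoding.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

For $n=L=1$, condition (\ref{eq:adm}) reads $\rho\le r_1$, and we recover the order $(X-r_1)(Y-r_1)$ of \cite{Park}. For $n\le L$, the largest admissible $\rho$ is optimal, and (\ref{eq:D}) reduces to the sum $\sum_k(X-r_k)(Y-r_k)$ of \cite{Li}.

Unlike in flat fading, the logarithm cannot be removed. Take $X=Y=L=2$, consecutive taps, and $\br=(1,1,1)$, so that $D=3$. Write
\[
\bG_0+z\bG_1=
\begin{bmatrix}1&0\\a&1\end{bmatrix}
\begin{bmatrix}s_0+s_1z&x\\y&e_0+e_1z\end{bmatrix}
\begin{bmatrix}1&b\\0&1\end{bmatrix}.
\]
Keep all eight parameters small, with $|s_1|$ bounded below and $|s_0|\le|s_1|/2$. The Jacobian and each $\mu_{k,1}$ are then bounded below, and the determinant is $(s_0+s_1z)(e_0+e_1z)-xy$. So $\mu_{k,2}\le C/\gamma$ whenever $|e_0|^2$, $|e_1|^2$, and $|xy|^2$ are at most $1/\gamma$. This set has volume of order $\gamma^{-3}\log\gamma$, which shows that $P(\gamma)\ge\eta\gamma^{-3}\log\gamma$.

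\section{The Rate--Diversity Tradeoff}\label{sec:rate}

Suppose that the $S\le Y$ strongest subchannels of each subcarrier are used. Each carries $T$ symbols from a fixed constellation of $Q$ points, where $Q$ is a power of two. A symbol $x$ on subchannel $(k,j)$ is received as $\sqrt{\gamma\mu_{k,j}}\,x$ plus unit Gaussian noise. A code of rate $R_c\in(0,1]$ is a set of at least $Q^{R_cnST}$ arrays of such symbols. Its diversity is $\liminf_{\gamma\to\infty}-\log P_e/\log\gamma$, where $P_e$ is its average word error probability under maximum likelihood decoding.

Let $D^\star$ be the best diversity over all $T$ and all codes of rate $R_c$. We combine Theorem~\ref{th:main} with the Singleton argument used for block fading in \cite{Knopp} and for beamforming in \cite{ParkBICMB}. Put $K=\lceil R_cnS\rceil-1$ and
\[
\mathcal R=\Big\{\br\in\{0,\dots,S-1,Y\}^n:\ \sum_k\min(r_k,S)\le K\Big\}.
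\]

\begin{theorem}\label{th:rate}
Let the taps satisfy the density assumption of Section~\ref{sec:statement}.
\begin{itemize}
\item[(a)] If $\bV$ is regular, then $D^\star=\min_{\br\in\mathcal R}D(\br)$, and a Reed--Solomon code attains it.
\item[(b)] If $\bV$ is regular, then $D^\star$ equals the full diversity $NML$ if and only if $R_cS\le1-(L-1)/n$.
\item[(c)] Fix any distinct delays, a bounded frequency band, and a noninteger value of $R_cS$. There is an $n_1$ such that, on any $n\ge n_1$ distinct subcarriers in the band,
\[
D^\star=(Y-\lceil R_cS\rceil+1)(XL-\lceil R_cS\rceil+1).
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:rate}.
\end{IEEEproof}

For $n=L$, part (b) is the condition $R_cSL\le1$ of \cite{Li}. Coding across many correlated subcarriers raises this rate limit by a factor that approaches $L$.

\section{Numerical Results}

The tables evaluate the formulas for consecutive taps; they are not simulations. Table~\ref{tab:pep} gives $D(\br)$ for $N=M=L=4$ when the error event starts at the same subchannel $p$ on each of $n$ subcarriers. One might expect the order to grow additively until it reaches the ceiling $(Y-p+1)(XL-p+1)$. The two bold entries show that this is false. For example, with $p=2$ and $n=5$, both the sum and the ceiling are $45$, while the true order is $43$ and is attained at $\rho=2$.

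\begin{table}[ht]
\centering
\caption{Diversity order of an error event, $N=M=L=4$}\label{tab:pep}
\begin{tabular}{c|ccccccccc}
$n$&1&2&3&4&5&6&7&8&13\\\hline
$p=1$&16&32&48&64&64&64&64&64&64\\
$p=2$&9&18&27&36&\textbf{43}&45&45&45&45\\
$p=3$&4&8&12&16&20&24&\textbf{27}&28&28\\
$p=4$&1&2&3&4&5&6&7&8&13
\end{tabular}
\end{table}

Table~\ref{tab:rate} gives $D^\star$ for $N=M=2$. The rows with $n=L$ describe subcarrier grouping, and they agree with the orders reported for convolutional codes in \cite{Li}. With four taps, one stream, and rate $4/5$, coding across $64$ subcarriers raises the best order from $4$ to $16$. These are asymptotic statements, and strong correlation can still reduce the coding gain at moderate $\gamma$.

\begin{table}[ht]
\centering
\caption{Best diversity order, $N=M=2$}\label{tab:rate}
\begin{tabular}{ccc|cccc}
$L$&$S$&$n$&$R_c=1/4$&$R_c=1/2$&$R_c=2/3$&$R_c=4/5$\\\hline
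4&1&4&16&12&8&4\\
4&1&64&16&16&16&16\\
2&2&2&8&5&2&1\\
2&2&64&8&5&3&3
\end{tabular}
\end{table}

\section{Conclusion}

We determined the diversity order of coded SVD beamforming on any number of correlated subcarriers, and from it the optimal tradeoff between code rate and diversity. The results hold for consecutive taps, and for other delay profiles away from isolated subcarrier spacings. We have not determined the exact power of the logarithm. We also do not know whether every steering matrix whose $L\times L$ minors are all nonzero is regular.

\appendices

\section{Proof of Theorem \ref{th:jets}}\label{app:jets}

We attach to each jet the sheaf generated by its columns, and bound the dimension of the family of these sheaves by a tangent space. The use of a torus limit follows Bia{\l}ynicki-Birula \cite{BB}. The tangent calculation is modeled on the smoothness of flag Quot schemes over $\mathbb P^1$ \cite{CF}. For the projectivity of Quot schemes and their tangent spaces, see \cite[Sec.~2.2]{HL}.

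Let $\cF=\mathcal O(L-1)^{\oplus Y}$ on $\mathbb P^1$. Its global sections are the polynomial vectors of degree less than $L$, and its fiber at each $z_k$ is $\C^Y$. We write $\chi(\cdot,\cdot)=\dim\Hom-\dim\Ext^1$, which is additive on exact sequences in each argument. The letter $\pi$ denotes any natural quotient map.

\subsubsection{A lifting property}
Let $\cQ$ and $\cQ'$ be subsheaves of $\cF$. We claim that $\Ext^1(\cQ,\cF/\cQ')=0$, and that every $\psi:\cQ\to\cF/\cQ'$ can be written as
\begin{equation}\label{eq:lift}
\psi=B|_{\cQ}-\pi A,\qquad A:\cQ\to\cF,\quad B:\cF\to\cF/\cQ'.
\end{equation}
On a smooth curve $\Ext^2$ vanishes, so the maps
\[
\Ext^1(\cF,\cF)\to\Ext^1(\cQ,\cF)\to\Ext^1(\cQ,\cF/\cQ')
\]
are onto. The first group is zero, which proves the first claim.

The obstruction to lifting $\psi$ to $\cF$ lies in $\Ext^1(\cQ,\cQ')$. Again because $\Ext^2$ vanishes, it is the restriction of a class in $\Ext^1(\cF,\cQ')$. Since $\Ext^1(\cF,\cF)=0$, that class is the obstruction of some $B:\cF\to\cF/\cQ'$. Then $B|_{\cQ}-\psi$ lifts to a map $A$, which proves (\ref{eq:lift}).

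\subsubsection{From jets to sheaves}
A point of $\cZ[m]$ consists of a matrix $\bG(z)=\sum_l\bG_lz^l$ with coefficients in $R_m$, and free summands $\widetilde W_k\subseteq R_m^Y$ of rank $w_k$ that contain the columns of $\bG(z_k)$. The columns of $\bG(z)$ and their multiples by powers of $t$ generate a subsheaf
\[
\cQ\subseteq\cF\otimes R_m=\bigoplus_{u=0}^{m-1}t^u\cF .
\]
It is globally generated and stable under $t$, and its local sections take values in $\widetilde W_k$ at $z_k$.

Fix an irreducible component of $\cZ[m]$, with its reduced structure. By generic flatness, the quotients $(\cF\otimes R_m)/\cQ$ form a flat family over a dense open subset $\mathcal S$ of it. We obtain a morphism $\sigma:\mathcal S\to\mathcal M$ that sends a jet to $(\cQ,\widetilde W)$. Here $\mathcal M$ is the closed subscheme of $\mathrm{Quot}(\cF\otimes R_m)\times\prod_k\Gr(mw_k,mY)$, with the Hilbert polynomial fixed, defined by
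\begin{equation}\label{eq:M}
t\cQ\subseteq\cQ,\qquad t\widetilde W_k\subseteq\widetilde W_k,\qquad s(z_k)\in\widetilde W_k\ \text{for local sections $s$ of }\cQ .
\end{equation}
The $X$ columns of $\bG(z)$ are sections of $\cQ$, and $H^1(\cQ)=0$ because $\cQ$ is globally generated. The fibers of $\sigma$ therefore have dimension at most
\begin{equation}\label{eq:fiber}
X\dim H^0(\cQ)=X(\operatorname{rank}\cQ+\deg\cQ).
\end{equation}

\subsubsection{Passing to a graded point}
The group $\C^*$ acts on $\mathcal M$ through $t\mapsto\lambda t$. Let $\mathcal C$ be the closure of $\C^*\cdot\sigma(\mathcal S)$, an irreducible variety. The Grassmann, Pl\"ucker, and Segre embeddings place $\mathcal M$ equivariantly in a projective space, in which $\lambda$ multiplies each coordinate by a power of $\lambda$, called its weight.

Among the coordinates that do not vanish identically on $\mathcal C$, choose one of least weight. It is nonzero at some $y\in\sigma(\mathcal S)$. In the affine chart where this coordinate equals $1$, the variety $\mathcal C$ lies in a linear space whose weights are all nonnegative. Hence the limit $y_0=\lim_{\lambda\to0}\lambda\cdot y$ is a fixed point in this chart, and the tangent space of $\mathcal C$ at $y_0$ has only nonnegative weights. If $\mathcal T_i$ is the weight $i$ part of the tangent space of $\mathcal M$ at $y_0$, then
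\begin{equation}\label{eq:BB}
\dim\mathcal C\le\sum_{i\ge0}\dim\mathcal T_i .
\end{equation}

Write $y=(\cQ,\widetilde W)$. The limit retains the terms of lowest order in $t$, so
\[
y_0=\Big(\bigoplus_{u=0}^{m-1}t^u\cQ_u,\ (W_k\otimes R_m)_k\Big).
\]
Here $W_k$ is $\widetilde W_k$ modulo $t$, and $\cQ_u\subseteq\cF$ is the sheaf of coefficients of $t^u$ in the sections of $\cQ$ divisible by $t^u$. Let $\cQ_m$ denote the sheaf of sections of $\cF$ whose value at $z_k$ lies in $W_k$ for every $k$. By (\ref{eq:M}), and because the nodes are distinct,
\[
\cQ_0\subseteq\dots\subseteq\cQ_{m-1}\subseteq\cQ_m\subseteq\cF,\qquad \cF/\cQ_m=\bigoplus_k\C^Y/W_k,
\]
where the $k$th summand is supported at $z_k$.

\subsubsection{Ranks and degrees}
For $u<m$, let $\rho_u$ and $d_u$ be the rank and degree of the vector bundle $\cQ_u$. We show that
\begin{equation}\label{eq:deg}
0\le d_u\le(L-1)\rho_u-\sum_k(\rho_u-w_k)^+ .
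\end{equation}
Let $\cQ'$ be the image of $\cQ$ modulo $t^{u+1}$. The kernel of $t:\cQ'\to\cQ'$ is $t^u\cQ_u$. The kernel and cokernel of an endomorphism have the same degree. This cokernel is a quotient of $\cQ$, so it is globally generated and has nonnegative degree. Thus $d_u\ge0$.

If $\rho_u=0$, then $\cQ_u=0$ and the upper bound is trivial. Otherwise, the inclusion $\cQ_u\to\cF$ has a nonzero $\rho_u\times\rho_u$ minor, which is a section of a line bundle of degree $(L-1)\rho_u-d_u$. At $z_k$ the inclusion has rank at most $w_k$, so the minor vanishes there to order at least $(\rho_u-w_k)^+$. This proves (\ref{eq:deg}). In particular, each $\rho_u$ is $\bw$-admissible.

\subsubsection{The tangent space}
A tangent vector at $y_0$ consists of a homomorphism $\varphi$ from $\bigoplus t^u\cQ_u$ to $\bigoplus t^u(\cF/\cQ_u)$, and linear maps $\widetilde\xi_k$ from $W_k\otimes R_m$ to $(\C^Y/W_k)\otimes R_m$. Linearizing (\ref{eq:M}) shows that these maps commute with $t$, and that
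\[
\varphi(s)(z_k)\equiv\widetilde\xi_k\big(s(z_k)\big)\pmod{W_k\otimes R_m}
\]
for all local sections $s$. A vector of weight $i$ raises the power of $t$ by $i$, so $\mathcal T_i=0$ for $i\ge m$.

Fix $0\le i<m$ and put $h=m-1-i$. A vector in $\mathcal T_i$ is determined by maps
\[
\varphi_u:\cQ_u\to\cF/\cQ_{u+i}\quad(0\le u\le h),\qquad \xi_k:W_k\to\C^Y/W_k,
\]
through $\varphi(t^us)=t^{u+i}\varphi_u(s)$ and $\widetilde\xi_k=t^i\xi_k$. Define $\varphi_{h+1}:\cQ_m\to\cF/\cQ_m$ by $s\mapsto(\xi_k(s(z_k)))_k$. The linearized conditions imply that the vector lies in the kernel of
\[
\delta_i:\ \bigoplus_{u=0}^h\Hom(\cQ_u,\cF/\cQ_{u+i})\oplus\bigoplus_k\Hom(W_k,\C^Y/W_k)\longrightarrow\bigoplus_{u=0}^h\Hom(\cQ_u,\cF/\cQ_{u+i+1}),
\]
whose $u$th component is $\varphi_{u+1}|_{\cQ_u}-\pi\varphi_u$.

The map $\delta_i$ is onto. To see this, take $\psi$ in the $u$th summand of the target, and write $\psi=B|_{\cQ_u}-\pi A$ by (\ref{eq:lift}). Set $\varphi_{u'}=\pi A|_{\cQ_{u'}}$ for $u'\le u$, and $\varphi_{u'}=\pi B|_{\cQ_{u'}}$ for $u<u'\le h$. Let $\xi_k$ be the restriction to $W_k$ of the map $\C^Y\to\C^Y/W_k$ that $B$ induces at $z_k$, so that $\varphi_{h+1}=\pi B|_{\cQ_m}$. The image of this tuple is $\psi$ in position $u$ and zero elsewhere.

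By the lifting property, each $\Hom$ between sheaves above has dimension equal to the corresponding $\chi$. Therefore
\[
\dim\mathcal T_i\le g+\sum_{u=0}^{m-1-i}\big[\chi(\cQ_u,\cF/\cQ_{u+i})-\chi(\cQ_u,\cF/\cQ_{u+i+1})\big].
\]
When we sum over $i$, the terms for each $u$ telescope, and (\ref{eq:BB}) becomes
\begin{equation}\label{eq:tel}
\dim\mathcal C\le\sum_{u=0}^{m-1}\big[g+\chi(\cQ_u,\cF/\cQ_u)-\chi(\cQ_u,\cF/\cQ_m)\big].
\end{equation}

\subsubsection{The count}
The Riemann--Roch theorem gives
\[
\chi(\cQ_u,\cF)=Y(L\rho_u-d_u),\qquad \chi(\cQ_u,\cQ_u)=\rho_u^2,\qquad \chi(\cQ_u,\cF/\cQ_m)=\rho_u\kappa .
\]
The rank and degree of $\cQ$ are $\sum_u\rho_u$ and $\sum_ud_u$. Adding (\ref{eq:fiber}) to (\ref{eq:tel}), we get
\[
\dim\mathcal S\le\sum_{u=0}^{m-1}\big[g+\rho_u(YL+X-\rho_u-\kappa)+(X-Y)d_u\big].
\]
Since $X\ge Y$, we may insert the upper bound in (\ref{eq:deg}). The $u$th term is then at most
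\[
g+XYL-\Big[(Y-\rho_u)(XL-\rho_u)+\rho_u\kappa+(X-Y)\sum_k(\rho_u-w_k)^+\Big].
\]
Because $\rho_u$ is $\bw$-admissible, the bracket is at least $\Lambda(\bw)$. The component was arbitrary, so the theorem follows.

\section{Proof of Theorem \ref{th:regular}}\label{app:regular}

Fix $\bw$. The scheme $\cZ$ is invariant under scaling of $\bG$, and integrability near a point is an open condition. Hence $c(\bV,\bw)$ is the least threshold at the points $(\mathbf 0,W)$. Apply (F3) to the family with parameters $(\bV,W)$, fiber $\mathcal X$, and section $(\mathbf 0,W)$. The pairs at which the threshold is below $\Lambda(\bw)$ form a Zariski closed set. Since $\cW$ is projective, the projection of this set to $\C^{n\times L}$ is closed. There are finitely many $\bw$, so the regular matrices form a Zariski open set. This set is invariant under right multiplication by invertible matrices, which only changes coordinates on the taps.

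Let $b_l=-\jmath2\pi\tau_l$, so that $\bV(\Delta)$ has the entries $\sum_{i\ge0}(\nu_k\Delta)^ib_l^i/i!$. The matrix $[b_l^i/i!]_{0\le i,l<L}$ is invertible because the $b_l$ are distinct. Multiply $\bV(\Delta)$ on the right by its inverse, and divide column $i$ by $\Delta^i$. The entries become $\nu_k^i+O(\Delta)$. The limit as $\Delta\to0$ is regular by Theorem~\ref{th:jets}, so $\bV(\Delta_0)$ is regular for some $\Delta_0>0$.

Choose a polynomial $\Theta$ that vanishes on all the irregular matrices but not at $\bV(\Delta_0)$. Then $\Theta(\bV(\Delta))$ is a nonzero entire function of $\Delta$, and it has finitely many zeros in each bounded interval.

\section{Proof of Theorem \ref{th:cdf}}\label{app:cdf}

\subsubsection{Choice of $\bw$}
By (\ref{eq:Lambda}), the exponent in (\ref{eq:vol}) is the minimum over $\bw$-admissible $\rho$ of the convex function
\[
\Gamma_{\bw}(\rho)=(Y-\rho)(XL-\rho)+\sum_k(Y-w_k)(\rho-r_k)+(X-Y)\sum_k(\rho-w_k)^+ .
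\]
We choose $\bw$ so that this minimum is at least $D(\br)$. Let $\rho_*$ attain the minimum in (\ref{eq:D}), and put
\[
J=\{k:r_k=\rho_*\},\qquad \beta=XL+Y-2\rho_*+1-\sum_{k:\,r_k<\rho_*}(X-r_k).
\]
If $\rho_*\ge1$, then $\beta=\Gamma(\rho_*-1)-\Gamma(\rho_*)\ge0$, since $\rho_*-1$ is also admissible. If $\rho_*=0$, then $\beta>0$ directly.

Set $w_k=r_k$ when $r_k<\rho_*$, and $w_k=Y$ when $r_k>\rho_*$. For $k\in J$, choose $w_k\in\{\rho_*,\dots,Y\}$ so that
\[
\kappa_J:=\sum_{k\in J}(Y-w_k)=\min\big(\beta,\ |J|(Y-\rho_*)\big).
\]
Substitution gives $\Gamma_{\bw}(\rho_*)=\Gamma(\rho_*)=D(\br)$ and
\[
\Gamma_{\bw}(\rho_*-1)-\Gamma_{\bw}(\rho_*)=\beta-\kappa_J\ge0 .
\]
By convexity, $\Gamma_{\bw}(\rho)\ge D(\br)$ for all $\rho\le\rho_*$. This settles the case $\rho_*=Y$. For $\rho_*<Y$, there are two cases.

If $\kappa_J=\beta$, then
\[
\Gamma_{\bw}(\rho_*+1)-\Gamma_{\bw}(\rho_*)\ge2+\kappa_J-\beta>0,
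\]
and convexity covers every $\rho>\rho_*$.

If $\kappa_J<\beta$, then $w_k=r_k$ whenever $r_k\le\rho_*$, and $w_k=Y$ otherwise. At $\rho_*+1$, the functions $\Gamma_{\bw}$ and $\Gamma$ then coincide, as do the conditions for $\bw$- and $\br$-admissibility. If $\rho_*+1$ is not $\bw$-admissible, no larger value is. If it is, then $\Gamma_{\bw}(\rho_*+1)=\Gamma(\rho_*+1)\ge D(\br)$, and convexity again covers the larger values.

\subsubsection{From volume to probability}
Write $\ell(\epsilon)=\log(e+1/\epsilon)$ and $\omega(\epsilon)=\vol(\Omega(\epsilon)\cap\mathcal B)$. We have shown that $\omega(\epsilon)\le C\epsilon^{D(\br)}\ell(\epsilon)^\theta$ for small $\epsilon$. After enlarging $C$, this holds for all $\epsilon>0$. The eigenvalues are homogeneous of degree two in $\bG$. Splitting into the shells $i-1\le\|\bG\|\le i$ gives
\[
\Pr\big(\Omega(\epsilon)\big)\le\sum_{i\ge1}Ce^{-(i-1)/C}\,i^{2XYL}\,\omega(\epsilon/i^2).
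\]
Since $\ell(\epsilon/i^2)\le(1+2\log i)\,\ell(\epsilon)$, the series is at most a constant times $\epsilon^{D(\br)}\ell(\epsilon)^\theta$.

\section{Proof of Theorem \ref{th:main}}\label{app:main}

The upper bound follows by inserting Theorem~\ref{th:cdf} into (\ref{eq:Laplace}). For the lower bound, let $\bV$ be arbitrary, and consider the algebraic cone
\[
\Sigma=\{\bG:\operatorname{rank}\bH_k\le r_k\ \text{for all }k\}.
\]
We show that its codimension is at most $\Gamma(\rho)$ for each admissible $\rho$. This is clear for $\rho=0$, so let $\rho\ge1$.

Let $\Sigma'$ be the analogous cone for taps $\bG'_l$ of size $\rho\times X$. The $\rho\times X$ matrices of rank at most $r_k$ form an irreducible variety of codimension $(\rho-r_k)^+(X-r_k)$. By the affine dimension theorem, every component of $\Sigma'$ has dimension at least
\[
\rho XL-\sum_k(\rho-r_k)^+(X-r_k).
\]

We next find a point of $\Sigma'$ at which $[\bG'_0\cdots\bG'_{L-1}]$ has rank $\rho$. List each index $k$ exactly $(\rho-r_k)^+$ times in succession, and deal the list cyclically into $\rho$ bins. No bin receives an index twice, and by (\ref{eq:adm}) no bin receives more than $L-1$ indices. For bin $i$, we can thus choose a nonzero $\mathbf a_i\in\C^L$ with $\sum_lv_{k,l}a_{i,l}=0$ for every $k$ in the bin. Let $\bG'_l$ have the diagonal entries $a_{1,l},\dots,a_{\rho,l}$ and zeros elsewhere. The matrix at subcarrier $k$ then has at least $(\rho-r_k)^+$ zero rows, so this point lies in $\Sigma'$. Its concatenation has rank $\rho$, because its rows are nonzero and have disjoint supports.

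Take a component of $\Sigma'$ through this point, and restrict to the dense open part where the concatenation has rank $\rho$. On this part, the map
\[
(\mathbf F,\bG')\longmapsto\Big(\begin{bmatrix}\mathbf I_\rho\\\mathbf F\end{bmatrix}\bG'_l\Big)_l,\qquad\mathbf F\in\C^{(Y-\rho)\times\rho},
\]
is injective and takes values in $\Sigma$. Hence
\[
\dim\Sigma\ge\rho(Y-\rho)+\rho XL-\sum_k(\rho-r_k)^+(X-r_k)=XYL-\Gamma(\rho).
\]

It follows that $\Sigma$ has a component of codimension at most $D(\br)$. Being a cone, this component has smooth points in the region where the density is bounded below. The points within distance $\gamma^{-1/2}$ of a small smooth piece have probability at least $\gamma^{-D(\br)}/C$. At these points, Weyl's inequality gives $\mu_{k,j}\le C/\gamma$ for all $j>r_k$. The exponential in (\ref{eq:P}) is therefore bounded below there, which proves the lower bound.

The exact conditional PEP is the Gaussian tail probability at the square root of $2\gamma\sum\alpha_{k,j}\mu_{k,j}$, where $\alpha_{k,j}$ is a quarter of the squared distance between the codewords on subchannel $(k,j)$. It is at most the exponential in (\ref{eq:P}), and it is bounded below on the same set. So it obeys both bounds.

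\section{Proof of Theorem \ref{th:rate}}\label{app:rate}

For a fixed code, $P_e$ is within constant factors of the largest PEP of a pair of codewords.

\subsubsection{Part (a)}
Let $\br\in\mathcal R$. The first $\min(r_k,S)$ subchannels of the subcarriers $k=1,\dots,n$ carry at most $Q^{KT}$ different patterns, and $K<R_cnS$. So two codewords agree on all of them. Their error event has a vector $\br'\ge\br$. By the lower bound of Theorem~\ref{th:main}, the diversity of the code is at most $D(\br')\le D(\br)$. This converse holds for every $\bV$.

For achievability, choose $T$ with $Q^T\ge nS$. Take a Reed--Solomon code of length $nS$ and dimension $K+1$ over the field with $Q^T$ elements, and send one coordinate on each subchannel. Its rate is at least $R_c$. Two codewords agree in at most $K$ coordinates, so every error event has $\br\in\mathcal R$. The upper bound of Theorem~\ref{th:main} completes the proof.

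\subsubsection{Part (b)}
If at least $L$ of the $r_k$ are zero, only $\rho=0$ is admissible, and $D(\br)=XYL$. Otherwise $\rho=1$ is admissible, and
\[
D(\br)\le(Y-1)(XL-1)+(L-1)X<XYL .
\]
The set $\mathcal R$ contains a vector with fewer than $L$ zeros exactly when $K\ge n-L+1$. Thus $D^\star=XYL$ if and only if $K\le n-L$, that is, $R_cnS\le n-L+1$.

\subsubsection{Part (c)}
Let $q=\lceil R_cS\rceil-1$, so that $q<R_cS<q+1\le S$. The vector $(q,\dots,q)$ lies in $\mathcal R$, and $\rho=q$ is admissible for it. The converse above gives $D^\star\le(Y-q)(XL-q)$.

Put $n_0=XL+Y$. For $n_0$ subcarriers with every $r_k=q$, the function $\Gamma$ decreases up to $\rho=q$. For $\rho>q$,
\[
\Gamma(\rho)-\Gamma(\rho-1)=n_0(X-q)-(XL+Y-2\rho+1)>0 .
\]
The order in this case is therefore $(Y-q)(XL-q)$.

By Appendix~\ref{app:regular}, there is a polynomial $\Theta$ on $\C^{n_0\times L}$ that vanishes on the irregular matrices, and for which $\Theta(\bV(f_1,\dots,f_{n_0}))$ is not identically zero. As a function of any one frequency, this expression lies in a fixed finite-dimensional space of exponential sums. The unit sphere of that space is compact, so by Hurwitz's theorem its nonzero members have at most $n_2$ zeros in the band, for some $n_2$. Treating one variable at a time, we see that the expression cannot vanish on all $n_0$-tuples from a set of more than $n_2$ frequencies in the band.

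Now use the Reed--Solomon code of part (a). In each error event, at most $K/(q+1)$ subcarriers have $r_k>q$. So more than $n\,(1-R_cS/(q+1))$ subcarriers have $r_k\le q$, and this number exceeds $n_2$ for all large $n$. We can then select an $n_0$-tuple $k_1,\dots,k_{n_0}$ of them, possibly with repetitions, whose steering matrix is regular. The weighted sum in (\ref{eq:P}) is at least $(\alpha_{min}/n_0)\sum_i\mu_{k_i,q+1}$. Theorem~\ref{th:main}, applied to this tuple, shows that the error event has diversity at least $(Y-q)(XL-q)$.

\end{document}
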